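\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Universality with sparse centres on Riemannian symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A kernel is $C_0$-universal when its translates span a dense subspace of $C_0$. On a symmetric space of non-compact type, Said, Da Costa, Steinert and Mostajeran showed that a non-zero invariant kernel has this property as soon as it is integrable. We ask how many translates are really needed, and find that integrability is the obstruction to using few. To each H\"older continuous kernel we attach an exponent $\theta\in[0,1]$, which measures the best integrability achieved by the mean embedding of a non-zero measure, and which can be read off from the spectral measure. In every rank, we prove that $\theta$ is the exact critical dimension for sets of centres whose gaps tend to infinity. Below it, no such set gives universality. Above it, one random set does, for all kernels at once. When $\theta\le 1/2$, which includes band-limited kernels, every orbit of every irreducible lattice gives universality, however large the covolume. In rank one, a smooth kernel is universal with centres on every cocompact lattice orbit if and only if no non-zero measure has an integrable mean embedding. Closed-form examples and a phase transition for Mat\'ern kernels illustrate the results.
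\end{abstract}

\section{Introduction}

Approximation by the translates of one function is a common concern of harmonic analysis and machine learning. In harmonic analysis, it goes back to Wiener's Tauberian theorems. In machine learning, a positive-definite kernel $\K$ on a locally compact space $X$ is called $C_0$-universal if the functions $\K(\cdot,y)$, $y\in X$, span a dense subspace of $C_0(X)$~\cite{carmeli}\cite{sfl}. This definition places the whole of $X$ at the disposal of the centres $y$. However, radial basis function networks and inducing-point methods often fix their centres beforehand, and the classical theory guarantees convergence only as the gaps between centres shrink to zero~\cite{wendland}.

Call a set $\Lambda\subset X$ \emph{generating} for $\K$ if the functions $\K(\cdot,y)$ with $y\in\Lambda$ already span a dense subspace of $C_0(X)$. For a finite measure $\mu$, let $\K\mu(y)=\int\K(x,y)\mu(dx)$ be its mean embedding. By the Hahn-Banach theorem, $\Lambda$ is generating if and only if
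\begin{equation}\label{eq:dual}
\K\mu=0\ \text{ on }\Lambda\quad\Longrightarrow\quad\mu=0 .
\end{equation}
In particular, a generating set is a fixed family of test locations, in the sense of~\cite{chwialkowski}, which tells apart all pairs of probability distributions.

On the real line, complete systems of discrete translates have a substantial literature. Atzmon and Olevskii~\cite{ao} constructed functions whose integer translates are complete in $C_0(\mathbb R)$, or in $L^p(\mathbb R)$ for $p>2$. Later work studies which sets $\Lambda$ admit some generator~\cite{bou}\cite{fosz}\cite{ou}\cite{lt}. The generators in these works are built for the purpose. The question considered here runs the other way: the kernel is given, and the centres are sought.

Now let $X=G/K$ be a Riemannian symmetric space of non-compact type, and $\K$ a $G$-invariant $C_0$ kernel. After the sufficient conditions of~\cite{steinert}, Said, Da Costa, Steinert and Mostajeran~\cite{said} proved that a non-zero kernel is $C_0$-universal whenever it is integrable. The reason is that spherical transforms of integrable functions are analytic. Their argument can be combined with Pesenson's sampling theorem~\cite{pesenson} to show that a sufficiently dense net is generating for a band-limited kernel. The aim of the present work is to determine how sparse a generating set can be, for a general kernel. The answer is governed by one number,
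\begin{equation}\label{eq:theta}
\theta(\K)=\sup\big\{s\in[0,1]\,:\ \K\mu\in L^{1/s}(X,\vol)\ \text{ for some finite measure }\mu\neq0\big\}.
\end{equation}
Integrable kernels have $\theta=1$, and so do kernels which are not universal. Section~\ref{sec:exponent} expresses $\theta$ in spectral terms (Proposition~\ref{prop:spectral}). For a kernel with a spectral density, $2\theta-1$ is the relative width of the largest tube to which this density continues, as a bounded holomorphic function divided by the spherical transform of a finite measure. Thus, one real point where the density is not meromorphic forces $\theta=1/2$.

Section~\ref{sec:sparse} deals with sets of centres whose gaps tend to infinity. Such a set has a dimension between $0$ and $1$. In a hyperbolic space, this is the infimum of the $s$ such that every large ball $B$ contains $O(\vol(B)^s)$ centres. The main result is Theorem~\ref{th:sparse}. In every rank, it gives
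\begin{equation}\label{eq:main}
\inf\big\{\dim\Lambda\,:\ \Lambda\text{ is generating for }\K\text{ and has gaps tending to infinity}\big\}=\theta(\K)
\end{equation}
where the infimum of the empty set is taken to be $1$. For example, a band-limited kernel, which in Euclidean space is not even universal, here approximates every $C_0$ function from a number of centres which is roughly the square root of the volume.

Section~\ref{sec:lattices} turns to periodic centres. Theorem~\ref{th:lattice} states that if $\theta\le1/2$, then every orbit of every irreducible lattice in $G$ is generating. No density condition of Nyquist type appears.

Section~\ref{sec:rankone} obtains an exact criterion in rank one, Theorem~\ref{th:rankone}: for a smooth kernel, all cocompact lattice orbits are generating if and only if no non-zero measure has an integrable mean embedding. The proof constructs bounded weights on a lattice orbit for which a smoothed lattice point count has bounded error. The criterion recalls the theorem of Douglas, Shapiro and Shields~\cite{dss}, where cyclicity for the backward shift is equivalent to the absence of a meromorphic pseudocontinuation of bounded type.

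Section~\ref{sec:examples} computes $\theta$ for band-limited kernels, Mat\'ern kernels, and some closed-form kernels. Every value in $[0,1]$ occurs.

Two matters are left open. Formula (\ref{eq:main}) says nothing about sets of dimension exactly $\theta$. In higher rank, the case of lattice orbits is only decided for $\theta$ up to slightly more than $1/2$.

\section{The exponent of a kernel}\label{sec:exponent}

\subsection{Notation and background}

The facts recalled here can be found in~\cite{helgason}\cite{gv}. The group $G$ is the identity component of the isometry group of $X$, and $K$ is the stabiliser of a point $o$. For each $x\in X$, choose $g_x\in G$ with $g_xo=x$. The Iwasawa decomposition is written $g\in K\exp(a(g))N$ with $a(g)\in\mathfrak a$. The half-sum of positive roots is $\rho$, and $C^o(\rho)$ is the interior of the convex hull of its Weyl group orbit. The letters $C,c$ denote positive constants which may change from line to line.

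Finite measures are allowed to be complex. For a real kernel, this changes neither (\ref{eq:dual}) nor (\ref{eq:theta}). Functions and measures on $X$ are lifted to $G$, and are called radial if they are $K$-invariant. Convolution of radial measures is commutative. For a radial function $F$, put $F(x,y)=F(g_x^{-1}g_y)$, so that
$$
(\mu*F)(y)=\int_XF(x,y)\,\mu(dx).
$$

Let $\kappa$ be the Cartan projection, with values in the closed positive Weyl chamber. Then $|\kappa(x,y)|$ is the Riemannian distance $d(x,y)$, and $\kappa(x,y)$ is $1$-Lipschitz in each variable. The volume growth of $X$ is described by the symmetric function
$$
V(x,y)=e^{2\rho(\kappa(x,y))},\qquad e^{c\,d(x,y)}\le V(x,y)\le e^{C\,d(x,y)} .
$$
Indeed, for fixed $b>0$, the shell $\{y:|\kappa(z,y)-\kappa(v)|\le b\}$ has volume comparable to $V(v)$, for all $z,v\in X$. Hence $V^{-1}\in L^p$ for every $p>1$. By H\"older's inequality, for $0\le s\le1$ and $\eps>0$,
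\begin{equation}\label{eq:holder}
\int_BV(x,y)^{-s}\,\vol(dy)\le C_\eps\,T^{1-s+\eps}\qquad\text{whenever }\vol(B)\le T\text{ and }T\ge1 .
\end{equation}

The spherical functions are $\varphi_\lambda(g)=\int_Ke^{(\ii\lambda-\rho)(a(gk))}dk$, where $\lambda\in\mathfrak a^*_{\mathbb C}$. Among them are the positive functions
$$
\Xi_s(g)=\int_Ke^{-2s\rho(a(gk))}\,dk,\qquad 0\le s\le1/2 .
$$
These satisfy $\Xi_s(g^{-1})=\Xi_s(g)\le1$, and vary by a bounded factor on unit balls. The inequality $\rho(a(gk))\le\rho(\kappa(g))$, Jensen's inequality $\Xi_s\le(\Xi_{1/2})^{2s}$, and Harish-Chandra's estimate of $\Xi_{1/2}=\varphi_0$ give
\begin{equation}\label{eq:xi}
V^{-s}\le\Xi_s\le C_\eps V^{-s+\eps}.
\end{equation}
Let $\PP$ be the set of $\lambda$ for which $\varphi_\lambda$ is positive-definite. On this set, $|\mathrm{Im}\,\lambda|\le|\rho|$. Put
$$
\PP_s=\{\lambda\in\PP:\ |\varphi_\lambda|\le\Xi_s\}
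$$
so that $\PP_0=\PP$ and $\mathfrak a^*\subset\PP_{1/2}$. Since $\varphi_\lambda$ is a Laplace eigenfunction, interior elliptic estimates imply
\begin{equation}\label{eq:grad}
|\nabla^j\varphi_\lambda|\le C_j(1+|\lambda|)^j\,\Xi_s\qquad\text{for }\lambda\in\PP_s .
\end{equation}

\emph{From now on, a kernel is real, invariant, positive-definite, $C_0$ and H\"older continuous.} With $f=\K(\cdot,o)$, one has $\K\mu=\mu*f$. The Bochner-Godement theorem (see~\cite{dacosta}) provides a unique finite, positive, Weyl-invariant spectral measure $m$ on $\PP$ such that $f=\int\varphi_\lambda\,m(d\lambda)$. It will be useful to write
$$
f_s=\int_{\PP_s}\varphi_\lambda\,m(d\lambda).
$$
If $p_t$ denotes the heat kernel, H\"older continuity shows that
$$
\int_\PP\big(1-e^{-t((\lambda,\lambda)+|\rho|^2)}\big)\,m(d\lambda)=\int_X(f(o)-f)\,p_t\,d\vol=O(t^c)
$$
as $t\to0$. Consequently, for some $\alpha\in(0,1]$,
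\begin{equation}\label{eq:moment}
\int_\PP(1+|\lambda|)^\alpha\,m(d\lambda)<\infty .
\end{equation}
If $\K$ is smooth, then $m$ has moments of all orders.

The spherical transform of a finite radial measure $\nu$ is defined by $\nu*\varphi_\lambda=\hat\nu(\lambda)\varphi_\lambda$. It is holomorphic on $\mathfrak a^*+\ii\,C^o(\rho)$, and its values on $\mathfrak a^*$ determine $\nu$. The Plancherel measure on $\mathfrak a^*$, normalised so that the inversion formula has no constant, is denoted $\sigma$.

\subsection{Radial averages}

For a function $u$ on $X$, let $u^z(v)=\int_Ku(g_zkv)\,dk$ be its radial average about $z$. Define $\mu^z$ in the same way for a measure $\mu$. Then,
\begin{equation}\label{eq:radial}
(\mu*f)^z=\mu^z*f\qquad\text{and}\qquad\widehat{\mu^z}(\lambda)=(\mu*\varphi_\lambda)(z).
\end{equation}
Fix a countable dense set of points $z$. Fix also a sequence of smooth radial probability densities $\beta$, supported in the unit ball, whose supports shrink to $o$. A \emph{pair} $(z,\beta)$ will always be taken from these countable families. Since $(\mu^z*\beta)(o)=(\mu*\beta)(z)$, a non-zero $\mu$ has $\mu^z*\beta\ne0$ for some pair.

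Given a pair and a point $v\in X$, one may write
\begin{equation}\label{eq:hv}
(u^z*\beta)(v)=\int_Xu\,h_v\,d\vol\qquad\text{where}\quad h_v(y)=\int_K\beta(y,g_zkv)\,dk .
\end{equation}
The probability density $h_v$ is a function of $\kappa(z,y)$, supported in the shell $|\kappa(z,y)-\kappa(v)|\le1$, and
\begin{equation}\label{eq:hbound}
h_v+|\nabla h_v|\le C/V(v).
\end{equation}
To check (\ref{eq:hbound}), let $q$ be the Haar measure of $\{k:d(kv,y)\le1\}$, for some point $y$. The set $\{k:d(kv,y')\le3\}$ then has measure at least $q$ for every $y'$ in the unit neighbourhood of $Kv$, which is a shell. Integrating over $y'$ gives $qV(v)\le C$. It follows from (\ref{eq:hv}) and (\ref{eq:hbound}) that
\begin{equation}\label{eq:pointwise}
\K\mu\in L^{1/s}\quad\Longrightarrow\quad|\mu^z*\beta*f|\le CV^{-s}.
\end{equation}

\subsection{Spectral form of (\ref{eq:theta})}

The following lemma uses a spectral radius argument of the kind found in~\cite{chh}.

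\begin{lemma}\label{lem:support}
Let $\nu$ be a finite radial measure and $0\le s\le1/2$. If $|\nu*f|\le CV^{-s}$, then $\hat\nu=0$ $m$-almost everywhere outside $\PP_s$.
\end{lemma}

\begin{proof}
Let $\nu^*$ be the adjoint of $\nu$, whose transform on $\PP$ is the conjugate of $\hat\nu$. By (\ref{eq:xi}), and since $\Xi_s$ is a bounded spherical function,
$$
\Big|\int|\hat\nu(\lambda)|^2\varphi_\lambda\,m(d\lambda)\Big|=|\nu^**\nu*f|\le C\,|\nu^*|*\Xi_s\le C\,\Xi_s .
$$
Convolve $n$ times with the radial probability measure on $Kv$, and $n$ times with its adjoint. Evaluating at $o$ gives
$$
\int|\varphi_\lambda(v)|^{2n}\,|\hat\nu(\lambda)|^2\,m(d\lambda)\le C\,\Xi_s(v)^{2n}
$$
with $C$ independent of $n$. Therefore $|\varphi_\lambda(v)|\le\Xi_s(v)$ for $|\hat\nu|^2m$-almost every $\lambda$. Let $v$ run through a countable dense set.
\end{proof}

\begin{proposition}\label{prop:spectral}
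The exponent $\theta(\K)$ is the supremum of those $s\in[0,1)$ for which there is a finite radial measure $\nu\ne0$ with the following property.
\begin{itemize}
\item[(a)] If $s\le1/2$, the measure $\hat\nu\,m$ is carried by $\PP_s$.
\item[(b)] If $s>1/2$, one has $\hat\nu\,m=\Psi\sigma$, where $\Psi$ is bounded and holomorphic on the tube $\mathfrak a^*+\ii(2s-1)C^o(\rho)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $s<\theta$. By (\ref{eq:pointwise}), there are $\nu\neq0$ and $s'>s$ with $|\nu*f|\le CV^{-s'}$. If $s\le1/2$, Lemma~\ref{lem:support} gives (a). If $s>1/2$, then $|\varphi_\lambda|\le\Xi_{1-s}$ on the tube, so the spherical transform $\Psi$ of $\nu*f$ is bounded and holomorphic there. The inversion formula for $\nu*f*p_1$ and the uniqueness of spectral measures give (b).

Conversely, (a) implies $|\nu*f|\le C\,\Xi_s$, and so $\theta\ge s$. Under (b), $\Psi\hat p_1$ is Weyl-invariant and rapidly decreasing, with its derivatives, on every smaller tube. By the Trombi-Varadarajan theorem~\cite{anker}, its inverse transform $\nu*p_1*f$ belongs to $L^p$ for $1/s<p\le2$. Again, $\theta\ge s$.
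\end{proof}

\subsection{Two criteria for (\ref{eq:dual})}

All negative results will follow from the first criterion. Its last step is the analyticity argument of~\cite{said}.

\begin{lemma}\label{lem:negative}
Let $\nu$ be a finite radial measure such that $F=\nu*f$ has $F(o)=1$. Let $\Lambda$ be a locally finite set with $\sup_x\sum_{y\in\Lambda}|F(x,y)|<\infty$. If
$$
\sum_{y\in\Lambda\setminus\{y'\}}|F(y',y)|\le\frac12
$$
for all but finitely many $y'\in\Lambda$, then $\Lambda$ is not generating.
\end{lemma}

\begin{proof}
The map $\mu\mapsto(\mu*F)|_\Lambda$ sends finite measures into $\ell^1(\Lambda)$. Its restriction to measures carried by $\Lambda$ is the sum of the identity, an operator of norm at most $1/2$, and an operator of finite rank. The range of this restriction therefore has finite codimension. Since the measures carried by $X\setminus\Lambda$ form an infinite-dimensional space, there is a measure $\mu\ne0$ such that $\mu*F=\K(\mu*\nu)$ vanishes on $\Lambda$.

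It remains to see that $\mu*\nu\neq0$. Choose $z$ with $\mu^z\ne0$. The spherical transform of $(\mu*\nu)^z=\mu^z*\nu$ is a product of two non-zero analytic functions, and so is non-zero.
\end{proof}

The second criterion derives (\ref{eq:dual}) from quadrature estimates. Let $\omega$ be a locally finite measure carried by a locally finite set $\Lambda$. For a pair $(z,\beta)$, consider the quadrature error
\begin{equation}\label{eq:error}
E_v(x,\lambda)=\int_X\varphi_\lambda(x,y)\,h_v(y)\,(\vol-\omega)(dy).
\end{equation}
With $\alpha$ as in (\ref{eq:moment}), say that $\omega$ \emph{improves $s$ to $s'$} if, for each pair, there is a constant $C$ with
$$
|E_v(x,\lambda)|\le C(1+|\lambda|)^\alpha\,V(v)^{-s'}\qquad\text{for all }v,x\in X\text{ and }\lambda\in\PP_s .
$$

\begin{lemma}\label{lem:positive}
Let $0=s_0<\dots<s_J\le1$ with $s_{J-1}\le1/2$, and assume that $\omega$ improves each $s_{j-1}$ to $s_j$. If $\mu\ne0$ and $\K\mu$ vanishes at all but finitely many points of $\Lambda$, then $\K\mu=\mu*f_{s_{J-1}}$ and $\theta(\K)\ge s_J$.
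\end{lemma}

\begin{proof}
Put $u=\K\mu$, and suppose $u=\mu*f_{s_{j-1}}$, as is the case for $j=1$. For $v$ outside a compact set, $\int uh_v\,d\omega=0$. By (\ref{eq:radial}), (\ref{eq:hv}) and (\ref{eq:moment}),
\begin{equation}\label{eq:step}
(\mu^z*\beta*f)(v)=\int_{\PP_{s_{j-1}}}\int_XE_v(x,\lambda)\,\mu(dx)\,m(d\lambda)=O\big(V(v)^{-s_j}\big).
\end{equation}
If $j<J$, Lemma~\ref{lem:support} shows that $\hat\beta(\lambda)\,(\mu*\varphi_\lambda)(z)=0$ for all pairs, for $m$-almost every $\lambda\notin\PP_{s_j}$. The points $z$ are dense and $\hat\beta(\lambda)\to1$ along the sequence, so $\mu*\varphi_\lambda=0$ for these $\lambda$. Thus $u=\mu*f_{s_j}$, and the induction continues.

At $j=J$, choose a pair with $\mu^z*\beta\ne0$. By (\ref{eq:step}), the mean embedding of this measure belongs to $L^p$ for all $p>1/s_J$.
\end{proof}

\section{Sparse sets of centres}\label{sec:sparse}

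\subsection{Statement of the main result}

A locally finite set $\Lambda\subset X$ is called \emph{sparse} if the distance from $y\in\Lambda$ to $\Lambda\setminus\{y\}$ tends to infinity with $y$. Its dimension is the uniform exponent of convergence
$$
\dim\Lambda=\inf\Big\{s>0\,:\ \sup_{x\in X}\sum_{y\in\Lambda}V(x,y)^{-s}<\infty\Big\}\in[0,1].
$$

\begin{theorem}\label{th:sparse}
Let $X$ be any symmetric space of non-compact type.
\begin{itemize}
\item[(a)] A sparse set $\Lambda$ with $\dim\Lambda<\theta(\K)$ is not generating for the kernel $\K$.
\item[(b)] For each $\tau\in(0,1)$, there is a sparse set $\Lambda_\tau$ with $\dim\Lambda_\tau\le\tau$, which is generating for every kernel with $\theta(\K)<\tau$. It remains so after the removal of any finite subset.
\end{itemize}
\end{theorem}

Formula (\ref{eq:main}) is an immediate consequence. Note that, in (b), a function supported in some ball can be approximated without using any centre in or near that ball.

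The set $\Lambda_\tau$ is a sample of a hard-core process, in the manner of Mat\'ern~\cite{matern}. Let $\Pi$ be a Poisson process on $X$ with intensity $I(y)=V(y)^{\tau-1}$. Let $B_y$ be the ball with centre $y$ and radius $\sqrt{1+d(o,y)}$, and put
$$
\Lambda_\tau=\{y\in\Pi\,:\ \Pi\cap B_y=\{y\}\}.
$$
This set is sparse and $1$-separated. Its intensity is $I_1(y)=I(y)\exp(-\int_{B_y}I\,d\vol)$. The integral in the exponent is bounded, because $I$ decreases exponentially. Thus $I_1$ is comparable to $I$. The random measure
$$
\omega=\sum_{y\in\Lambda_\tau}I_1(y)^{-1}\,\delta_y
$$
has expectation $\vol$.

\begin{lemma}\label{lem:dimension}
Almost surely, $\dim\Lambda_\tau\le\tau$.
\end{lemma}

\begin{lemma}\label{lem:random}
Almost surely, for all $\alpha,\eps>0$, the measure $\omega$ improves $0$ to $\tau/5$, improves $\tau/5$ to $\tau/2$, and improves $\tau/2$ to $\tau-\eps$.
\end{lemma}

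\subsection{Proof of the main result}

Take the two lemmas for granted, and fix a sample for which both hold. Neither lemma involves the kernel. If $\Lambda_\tau$, less a finite subset, is not generating for $\K$, then (\ref{eq:dual}) and Lemma~\ref{lem:positive} give $\theta(\K)\ge\tau$. This proves (b).

For (a), choose $s>s'>\dim\Lambda$ and $\mu\ne0$ with $\K\mu\in L^{1/s}$. If $\K\mu=0$, no set is generating. Otherwise, there is a pair for which $F=\mu^z*\beta*f$ does not vanish at $o$. Normalise $\mu$ so that $F(o)=1$. By (\ref{eq:pointwise}), $|F|\le CV^{-s}$. Hence $\sum_{y\in\Lambda}|F(x,y)|$ is bounded, and for $y'\in\Lambda$,
$$
\sum_{y\in\Lambda\setminus\{y'\}}|F(y',y)|\le C\sup_{y\in\Lambda\setminus\{y'\}}V(y',y)^{s'-s}.
$$
The right-hand side tends to $0$ as $y'\to\infty$, since $\Lambda$ is sparse. Lemma~\ref{lem:negative} then applies.

\subsubsection{Proof of Lemma \ref{lem:dimension}}

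Fix $\tau<s'<s$. For $T\ge1$, the number $n(x,T)$ of points $y\in\Pi$ with $V(x,y)\le T$ is a Poisson variable. The region in question has volume at most $C_\eps T^{1+\eps}$, so the mean is at most $C_\eps T^{\tau+\eps}$ by (\ref{eq:holder}). The mean is also at most $CT^Ce^{-c\,d(o,x)}$, since $d(x,y)\le C\log T$ in the region. A weighted geometric mean of these bounds gives
$$
\mathbb E\,n(x,T)\le C\,T^{s'}e^{-c\,d(o,x)}
$$
with a smaller $c$. A Poisson variable with mean $q$ exceeds $t>q$ with probability at most $(eq/t)^t$. Thus, for large $M$,
$$
\mathbb P\big(n(x,T)\ge MT^s\big)\le\big(T^{s'-s}e^{-c\,d(o,x)}\big)^M .
$$
If $M$ is large enough, this is summable over dyadic $T$ and over $x$ in a maximal $1$-separated set. By the Borel-Cantelli lemma, almost surely $n(x,T)\le CT^s$ for all $x$ and $T$. This implies $\dim\Lambda_\tau\le s$.

\subsubsection{Proof of Lemma \ref{lem:random}}

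The starting point is a concentration inequality. Let $\Phi$ be supported in the ball $B(o,R)$, $R\ge1$, with $|\Phi|\le A$ and $\int|\Phi|^2I_1\,d\vol\le A^2$. Then, for $t\ge1$,
\begin{equation}\label{eq:bernstein}
\mathbb P\Big(\Big|\sum_{y\in\Lambda_\tau}\Phi(y)-\int\Phi\,I_1\,d\vol\Big|>e^{C\sqrt R}A\,t\Big)\le e^{C\sqrt R-t}.
\end{equation}
To see this, partition $X$ into the Voronoi cells of a maximal $\frac14$-separated set. Each cell contains at most one point of $\Lambda_\tau$. So the contributions of the cells to the sum are bounded by $A$, and their variances add up to at most $A^2$. The contribution of a cell depends only on the points of $\Pi$ within distance $\sqrt{1+R}$ of it. The cells may therefore be divided into $e^{C\sqrt R}$ classes, in each of which the contributions are independent. Bernstein's inequality, applied to each class, gives (\ref{eq:bernstein}).

Fix a pair and $s\in\{0,\tau/5,\tau/2\}$. For $\lambda\in\PP_s$, the deviation in (\ref{eq:bernstein}) equals $|E_v(x,\lambda)|$ when $\Phi=\varphi_\lambda(x,\cdot)\,h_v/I_1$. Write $T=V(v)$. The support of $h_v$ has volume $O(T)$, and $I_1$ is comparable to $T^{\tau-1}$ on it. By (\ref{eq:hbound}), (\ref{eq:xi}) and (\ref{eq:holder}),
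$$
|\Phi|\le CT^{-\tau},\qquad\int|\Phi|^2I_1\,d\vol\le CT^{-1-\tau}\int_{\mathrm{supp}\,h_v}\Xi_s(x,y)^2\,\vol(dy)\le C_\eps T^{-\tau-2s+2\eps}.
$$
As $s\le\tau/2$, one may take $A=C_\eps T^{-s-\tau/2+\eps}$.

Fix an integer $M$. For integers $R,j\ge1$, consider the triples $(v,x,\lambda)$ with
$$
R-1\le d(o,v)\le R,\qquad d(o,x)\le2MR,\qquad\lambda\in\PP_s,\quad|\lambda|\le e^j .
$$
On this set, $E_v(x,\lambda)$ has Lipschitz constant at most $e^{C(R+j)}$, whatever the sample. This follows from the integral formulas for $\varphi_\lambda$ and $h_v$, and from the bound $\omega(B(o,R))\le e^{CR}$. Up to an error $T^{-1}$, the supremum of $|E_v(x,\lambda)|$ is therefore attained on a deterministic subset with $e^{C(R+j)}$ elements. Apply (\ref{eq:bernstein}) to each element, with $t$ a large multiple of $R+j$, and use the Borel-Cantelli lemma. Since $Re^{C\sqrt R}\le C_\eps T^\eps$, it follows that almost surely
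\begin{equation}\label{eq:near}
|E_v(x,\lambda)|\le C\log(2+|\lambda|)\,T^{-s-\tau/2+2\eps}\qquad\text{if }d(o,x)\le M(1+d(o,v))
\end{equation}
for all $\lambda\in\PP_s$. By countability, this holds for all pairs, all $M$ and all $\eps$ at once.

It remains to treat distant points $x$. If $s>0$ and $M$ is large, then $|\varphi_\lambda|\le\Xi_s$ and (\ref{eq:xi}) give $|E_v(x,\lambda)|\le C/T$ for the remaining $x$. This proves the second and third assertions.

If $s=0$, use positive-definiteness instead. Let $D=h_v(\vol-\omega)$. Applying (\ref{eq:near}) to the constant spherical function shows that $\int h_v\,d\omega\le C$, so that $D$ has bounded total variation. By the Cauchy-Schwarz inequality for the kernel $\varphi_\lambda$, every $x\in X$ satisfies
$$
|E_v(x,\lambda)|^2\le\iint\varphi_\lambda(x',y)\,D(dx')D(dy)\le C\sup_{x'\in\mathrm{supp}\,h_v}|E_v(x',\lambda)| .
$$
The last supremum is covered by (\ref{eq:near}). The resulting exponent is $\tau/4-\eps$, which exceeds $\tau/5$ for small $\eps$.

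\section{Lattice orbits}\label{sec:lattices}

\subsection{Statement of the main result}

Let $\Gamma$ be an irreducible lattice in $G$, cocompact or not. When $G$ is simple, every lattice is irreducible. Let $\Lambda=\Gamma y_0$ be any of its orbits in $X$.

\begin{theorem}\label{th:lattice}
The orbit $\Lambda$ is generating for every kernel with $\theta(\K)\le1/2$. More precisely, for each $\alpha\in(0,1]$ there is $\eta>0$ such that $\Lambda$ is generating for every kernel which satisfies (\ref{eq:moment}) and $\theta(\K)<1/2+\eta$.
\end{theorem}

The randomness of the previous section is replaced by the strong spectral gap of $\Gamma$ (see the introduction of~\cite{ks}, together with~\cite{chh}). If $\pi$ is the representation of $G$ in $L^2(\Gamma\backslash G)$, there is $\eta_0\in(0,1/2]$ such that
\begin{equation}\label{eq:gap}
|\langle\pi(g)\phi,\phi\rangle|\le C\,V(g)^{-\eta_0}\|\phi\|_2^2
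\end{equation}
for every $K$-fixed vector $\phi$ with mean zero. The quadrature measure is now
\begin{equation}\label{eq:comb}
\omega=\vol(\Gamma\backslash G)\sum_{\gamma\in\Gamma}\delta_{\gamma y_0}.
\end{equation}

\begin{lemma}\label{lem:lattice}
For each $\alpha\in(0,1]$, there is $\eta>0$ such that (\ref{eq:comb}) improves every $s\in[0,1/2]$ to $s+\eta$.
\end{lemma}

\subsection{Proof of the main result}

Subdivide $[0,1/2]$ into steps of length at most $\eta$, and add a last step from $1/2$ to $1/2+\eta$. If $\mu\ne0$ and $\K\mu$ vanishes on $\Lambda$, Lemmas~\ref{lem:positive} and~\ref{lem:lattice} give $\theta(\K)\ge1/2+\eta$. This proves the theorem. For later use, note that they also give
\begin{equation}\label{eq:tempered}
\K\mu=\mu*f_{1/2}.
\end{equation}

\subsubsection{Proof of Lemma \ref{lem:lattice}}

The method is the smoothing argument of lattice point counting~\cite{drs}\cite{em}. The point which needs care is uniformity in $x$. Fix a pair, and write $T=V(v)$ and $\Phi=\varphi_\lambda(x,\cdot)\,h_v$ with $\lambda\in\PP_s$. The sign $\lesssim$ will mean an inequality up to a factor $C_\eps T^\eps$, for every $\eps>0$. Since $\Lambda$ is separated, (\ref{eq:holder}) and (\ref{eq:hbound}) give
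\begin{equation}\label{eq:trivial}
\int|\Phi|\,d(\vol+\omega)\lesssim T^{-s}.
\end{equation}

The first task is to show that $\Phi$ is almost invariant under small isometries. There is $c>0$ such that, if $T^{-1}\le b\le1$ and $g'\in G$ is within distance $b$ of the identity,
\begin{equation}\label{eq:invariance}
\int_X|\Phi(g'y)-\Phi(y)|\,\vol(dy)\lesssim(1+|\lambda|)\,b^{c}\,T^{-s}.
\end{equation}
By (\ref{eq:trivial}), one may suppose that $b$ is small. There are finite-dimensional representations $\pi_i$ of $G$ such that the numbers $\log\|\pi_i(g)\|$ are linear coordinates of $\kappa(g)$~\cite{bq}. Let $U$ be a compact neighbourhood of the identity. For $y'\in X$, put $M_i(g)=\|\pi_i(g_x^{-1}g\,g_{y'})\|$. As functions of $g$, the entries of this matrix belong to a finite-dimensional space of real-analytic functions, which does not depend on $x$ or $y'$. This has two consequences. First, $M_i$ is Lipschitz near $U$, with constant $C\sup_UM_i$. Second, by the sublevel estimate for such spaces~\cite{km98} (Proposition 3.4), $M_i\ge b^{1/2}\sup_UM_i$ outside a subset of $U$ of measure $Cb^{2c}$, for some $c\in(0,1/2]$. Outside these subsets, the point $y=gy'$ satisfies
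\begin{equation}\label{eq:good}
|\kappa(x,g'y)-\kappa(x,y)|\le Cb^{1/2}.
\end{equation}
The integrand in (\ref{eq:invariance}) is supported in a shell $\Sigma$ about $z$, and $U^{-1}\Sigma$ has volume $O(T)$. Integrating over $y'\in U^{-1}\Sigma$ shows that (\ref{eq:good}) holds on $\Sigma$ outside a set of volume $Cb^{2c}T$. By (\ref{eq:holder}), this set contributes $\lesssim T^{-1}(b^{2c}T)^{1-s}\le b^cT^{-s}$ to (\ref{eq:invariance}). On the rest of $\Sigma$, use (\ref{eq:good}), the bound $|\kappa(z,g'y)-\kappa(z,y)|\le Cb$, and the gradient estimates (\ref{eq:grad}) and (\ref{eq:hbound}). This proves (\ref{eq:invariance}).

Next, let $n=\dim X$ and spread each atom of $\omega$ uniformly over a ball of radius $b'\le1$. The result is $(1+\phi)\,\vol$, where $\phi$ is $\Gamma$-invariant, has mean zero, and satisfies $|\phi|\le Cb'^{-n}$. By the gradient estimates, this changes $\int\Phi\,d\omega$ by $\lesssim(1+|\lambda|)\,b'\,T^{-s}$.

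It remains to bound $\int\Phi\,\phi\,d\vol$. This is the value at the identity coset of
$$
\Psi=\int_G\Phi(g)\,\pi(g)\phi\,dg .
$$
By (\ref{eq:invariance}), that value differs from the average of $\Psi$ over the ball of radius $b$ by $\lesssim(1+|\lambda|)\,b'^{-n}b^cT^{-s}$. The average is at most $Cb^{-\dim G/2}\|\Psi\|_2$. By (\ref{eq:gap}),
$$
\|\Psi\|_2^2\le Cb'^{-2n}\iint|\Phi(y)|\,|\Phi(y')|\,V(y,y')^{-\eta_0}\,\vol(dy')\vol(dy)\lesssim b'^{-2n}\,T^{-2s-\eta_0}.
$$
Here, the inner integral is $\lesssim T^{-s-\eta_0}$ by H\"older's inequality and (\ref{eq:holder}), since $s+\eta_0\le1$. Altogether,
$$
|E_v(x,\lambda)|\lesssim(1+|\lambda|)\,T^{-s}\Big(b'+b'^{-n}b^c+b'^{-n}b^{-\dim G/2}\,T^{-\eta_0/2}\Big).
$$
Take $b=T^{-\eta_0/(2\dim G)}$ and $b'=T^{-\eta_1}$. For a small enough $\eta_1>0$, independent of $s$, the bracket is $O(T^{-\eta_1})$. The geometric mean of this bound and (\ref{eq:trivial}), with weights $\alpha$ and $1-\alpha$, proves the lemma with $\eta=\alpha\eta_1/2$.

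\section{Symmetric spaces of rank one}\label{sec:rankone}

\subsection{Statement of the main result}

Here, $X$ is a real, complex or quaternionic hyperbolic space, or the octonionic hyperbolic plane.

\begin{theorem}\label{th:rankone}
For a smooth kernel $\K$ on $X$, the following are equivalent.
\begin{itemize}
\item[(a)] Every orbit of every cocompact lattice in $G$ is generating.
\item[(b)] For every $R$, there is an $R$-separated generating set.
\item[(c)] There is no finite measure $\mu\ne0$ with $\K\mu\in L^1(X,\vol)$.
\end{itemize}
\end{theorem}

The equal weights in (\ref{eq:comb}) only save a small power of the volume, whereas (c) calls for a bounded error. This can be achieved with unequal weights.

\begin{proposition}\label{prop:bounded}
Let $\Lambda$ be an orbit of a cocompact lattice. There are a bounded function $w$ on $\Lambda$ and an integer $r$, such that the signed measure $\omega=\sum_{y\in\Lambda}w(y)\delta_y$ satisfies
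\begin{equation}\label{eq:bounded}
\Big|\int_XF(x,y)\,h(z,y)\,(\vol-\omega)(dy)\Big|\le C
\end{equation}
uniformly over $x,z\in X$, and over smooth radial functions $F,h$ such that $h$ has compact support, $|\nabla^jF|\le V^{-1/4}$ and $|\nabla^jh|\le1$ for $0\le j\le2r$.
\end{proposition}

The proof uses horospherical coordinates~\cite{ady}. Identify $X$ with the group $S=NA$. The group $N$ is abelian or two-step nilpotent, with elements $n=\exp(U+Z)$ and dilations $L\cdot n=\exp(LU+L^2Z)$, whose Jacobian is $L^Q$. Let $|n|$ be a homogeneous norm such that $|n^{-1}n'|$ is a distance on $N$. After rescaling the metric of $X$, one has $S=N\times\mathbb R$ with
$$
(n,t)(n',t')=\big(n\,(e^t\cdot n'),\,t+t'\big),\qquad\vol=e^{-Qt}\,dn\,dt,\qquad V=e^{Qd}.
$$
For $x=(n_x,t_x)$ and $y=(n,t)$, with $n_x^{-1}n=\exp(U+Z)$ and suitable Euclidean norms,
\begin{equation}\label{eq:distance}
4\cosh^2d(x,y)=e^{-2t_x-2t}\Big[\big(e^{2t_x}+e^{2t}+|U|^2\big)^2+|Z|^2\Big].
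\end{equation}
Consider functions on $S$ of the form
\begin{equation}\label{eq:plate}
\Phi\big(y\,(L\cdot n,t)\big)=L^{-Q}\chi(n,t)
\end{equation}
where $y\in S$, $L\ge1$, and $\chi$ is supported in a fixed compact set. This compact set is arbitrary, and constants may depend on it. Call $\Phi$ a \emph{plate of scale $L$} if $\|\chi\|_{C^r}\le1$.

\begin{lemma}\label{lem:plates}
There are a bounded function $w$ on $\Lambda$ and an integer $r$, such that $|\int\Phi\,d(\vol-\omega)|\le CL^{-Q-1}$ for every $L\geq 1$ and every plate $\Phi$ of scale $L$.
\end{lemma}

\subsection{Proof of the main result}

Cocompact lattices exist~\cite{borel}, and are residually finite by Malcev's theorem. Passing to subgroups of finite index gives $R$-separated orbits for every $R$. So (a) implies (b).

Suppose (c) fails, and let $u=\K\mu\in L^1$ with $\mu\ne0$. If $u=0$, no set is generating. Otherwise, choose a pair and normalise $\mu$ so that $F=u^z*\beta$ has $F(o)=1$. The value $|F(y)|$ is at most a constant times the integral of $|u^z|$ over $B(y,1)$. If $\Lambda$ is $R$-separated with $R>2$, the first sum in Lemma~\ref{lem:negative} is therefore bounded. The second is at most a constant times the integral of $|u^z|$ outside $B(o,R-1)$, which is less than $1/2$ for large $R$. So (b) fails. This step is valid in every rank.

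Finally, suppose (a) fails, so that $u=\K\mu$ vanishes on an orbit $\Lambda$, for some $\mu\ne0$. By (\ref{eq:tempered}), $u=\mu*f_{1/2}$. By (\ref{eq:grad}) and the smoothness of $\K$, each derivative of $f_{1/2}$ is $O(V^{-1/4})$. Choose a pair with $\nu=\mu^z*\beta\ne0$. Let $\psi$ be a compactly supported radial function with $|\psi|\le1$, and put
$$
h(z,y)=\int_X\psi(v)\,h_v(y)\,\vol(dv)=\int_X\psi(z,v)\,\beta(y,v)\,\vol(dv).
$$
Each derivative of $h$ is bounded independently of $\psi$. By (\ref{eq:hv}) and Proposition~\ref{prop:bounded},
$$
\Big|\int_X\psi\,\K\nu\,d\vol\Big|=\Big|\int_X\int_Xf_{1/2}(x,y)\,h(z,y)\,(\vol-\omega)(dy)\,\mu(dx)\Big|\le C .
$$
As $\K\nu$ is radial, it follows that $\K\nu\in L^1$, and (c) fails.

\subsubsection{Proof of Proposition \ref{prop:bounded}}

The integrand will be cut into plates. For $y=(n,t)$, put
$$
L(y)=1+e^{-t}\min\big(|n_x^{-1}n|,\,|n_z^{-1}n|\big).
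$$
For each integer $t$, the function $e^tL(n,t)$ is positive and $1$-Lipschitz on $N$. Take a Whitney partition of unity of $N$ adapted to it, and combine these partitions with a unit-scale partition of unity in $t$. The result is a partition of unity of $S$, subordinate to boxes
$$
B_i=y_i\,\big\{(L_i\cdot n,t):|n|\le\tfrac14,\ |t|\le1\big\},\qquad L_i=L(y_i).
$$
The boxes have bounded overlap, and $B_i$ has volume comparable to $L_i^Q$. On $B_i$, the function $L$ is comparable to $L_i$, and the corresponding member of the partition has bounded $C^r$ norm in the box coordinates $(n,t)$.

Divide the square bracket in (\ref{eq:distance}) by its value at $y_i$. By homogeneity, the quotient is a polynomial in the box coordinates $n$ and $e^t$, with bounded coefficients, and is bounded below on $B_i$. Therefore, $\log\cosh^2d(x,\cdot)$ has bounded derivatives of orders $1$ to $r$ in these coordinates. The same holds with $z$ in place of $x$. A smooth radial function is an even function of $d$, and hence a smooth function of $\log\cosh^2d$, whose first $r$ derivatives are controlled locally by $2r$ derivatives of the original function.

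It follows that the piece of the integrand on $B_i$ is a plate of scale $L_i$, multiplied by $O(V(x,y_i)^{-1/4}L_i^Q)$. By Lemma~\ref{lem:plates}, the left-hand side of (\ref{eq:bounded}) is at most
$$
C\sum_iV(x,y_i)^{-1/4}L_i^{-1}\le C\int_{\mathbb R}e^{-Q|t-t_x|/4}\int_NL(n,t)^{-Q-1}\,e^{-Qt}\,dn\,dt
$$
where $d(x,y)\ge|t-t_x|$ was used. The inner integral is at most $2\int_N(1+|n|)^{-Q-1}dn$, which is finite.

\subsubsection{Proof of Lemma \ref{lem:plates}}

The weights are found by successive corrections at rapidly growing scales, in the style of the Nash-Moser method~\cite{moser}. Each correction smooths the current error, and then moves it onto $\Lambda$ by local polynomial reproduction, as in moving least squares~\cite{wendland}.

\paragraph{Fields of measures.} Let $Y=\Gamma\backslash G$, a compact manifold. For $\xi=\Gamma g$, let $\omega^0_\xi$ be the image of (\ref{eq:comb}) under $g^{-1}$, regarded as a measure on $S$. A \emph{field} is a family of measures on $S$,
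$$
D_\xi(dy)=\psi(\xi y)\,\vol(dy)+\psi'(\xi y)\,\omega^0_\xi(dy),\qquad\xi\in Y,
$$
where $\psi,\psi'$ are Lipschitz functions on $Y$. Let $\|D\|_0$ be the sum of their supremum norms, and $\|D\|_1$ the sum of their Lipschitz norms. Three estimates are needed, all uniform in $\xi$.

First, moving $\xi$ by a small distance $\eps$ moves the atoms of $\omega_\xi^0$ in $B(o,R)$, and the points $\xi y$ for $y\in B(o,R)$, by at most $e^{CR}\eps$. So, if $\Phi$ is supported in $B(o,R)$ with $R\ge1$,
\begin{equation}\label{eq:lip}
\|\xi\mapsto D_\xi(\Phi)\|_{\mathrm{Lip}}\le e^{CR}\,\|D\|_1\|\Phi\|_{\mathrm{Lip}}.
\end{equation}
Second, since $\Lambda$ is separated, functions of the form (\ref{eq:plate}) satisfy
\begin{equation}\label{eq:size}
|D_\xi(\Phi)|\le C\,\|D\|_0\sup|\chi| .
\end{equation}
Third, the mean of $D_\xi$ over $\xi\in Y$ is left-invariant, so it equals $\overline D\,\vol$ for a number $\overline D$, and $\overline{\omega^0}=1$. There is $\gamma\in(0,1]$ such that functions of the form (\ref{eq:plate}) satisfy
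\begin{equation}\label{eq:equi}
\Big|D_\xi(\Phi)-\overline D\int\Phi\,d\vol\Big|\le CL^{-\gamma}\,\|D\|_1\|\chi\|_{C^1}.
\end{equation}
When $\psi'=0$, this is the effective equidistribution of expanding horospheres, due to Kleinbock and Margulis~\cite{km96} (Proposition 2.4.8). The higher Sobolev norms in their estimate are removed by mollification, at the cost of reducing $\gamma$. In general, spread the atoms of $\omega^0_\xi$ by a smooth bump of radius $\eps$. This changes $D_\xi(\Phi)$ by $O(\eps\|D\|_0\|\chi\|_{C^1})$, and produces a field with $\psi'=0$, the same mean, and Lipschitz norm $O(\eps^{-C}\|D\|_1)$. Taking $\eps=L^{-c}$ with $c$ small gives (\ref{eq:equi}).

\paragraph{Smoothing and discretisation.} Fix $r$, and a smooth, compactly supported function $\zeta\ge0$ on $N\times\mathbb R$, not identically zero. For large $\ell$, look for measures $q_\xi=\phi_\xi\,\vol$, or $q_\xi=\phi_\xi\,\omega^0_\xi$, where
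$$
\phi_\xi\big(\ell\cdot n,\,\ell^{-\gamma/4}t\big)=\ell^{\gamma/4-Q}\,\zeta(n,t)\,P_\xi(n,t)
$$
and $P_\xi$ is a polynomial of degree less than $r$ in $(U,Z,t)$. The requirement is that $\int P\,dq_\xi=P(0)$ for every polynomial $P$ of degree less than $r$. This is a linear system for $P_\xi$. Apply (\ref{eq:equi}) to the entries of its matrix, for which $\|\chi\|_{C^1}=O(\ell^{\gamma/2})$. As $\ell\to\infty$, the matrix converges uniformly in $\xi$ to the Gram matrix of the monomials for the weight $\zeta$, which is invertible. Thus $P_\xi$ exists and has bounded coefficients, and $q_\xi$ has bounded total variation. By (\ref{eq:lip}), the coefficients are Lipschitz in $\xi$, with constant bounded by a power of $\ell$. Define $D*q$ by
$$
(D*q)_\xi(\Phi)=\iint\Phi(yy')\,q_{\xi y}(dy')\,D_\xi(dy).
$$

For $q_\xi=\phi_\xi\,\vol$, the function $\phi_\xi=\phi$ does not depend on $\xi$. Write $\mathcal S_\ell D=D*q$. This field has no atoms, and its density is $\xi\mapsto\int\phi(y^{-1})D_\xi(dy)$.

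For $q_\xi=\phi_\xi\,\omega^0_\xi$, and for a field $D$ with density $\psi$ and no atoms, write $\mathcal Q_\ell D=D*q$. This field is purely atomic, with coefficient $\xi\mapsto\int\psi(\xi y)\,\phi_{\xi y}(y^{-1})\,\vol(dy)$.

These formulas, with (\ref{eq:lip}) and (\ref{eq:equi}), give
\begin{equation}\label{eq:operators}
\begin{aligned}
\|\mathcal S_\ell D\|_0&\le C|\overline D|+C\ell^{-\gamma/2}\|D\|_1,\qquad&\|\mathcal S_\ell D\|_1&\le C\ell^{C_0}\|D\|_1,\\
\|\mathcal Q_\ell D\|_0&\le C\|D\|_0,&\|\mathcal Q_\ell D\|_1&\le C\ell^{C_0}\|D\|_1 .
\end{aligned}
\end{equation}
The constants $C$ depend on $r$, but the exponent $C_0$ does not.

Let $\Phi$ be a plate of scale $L\ge\ell^2$. In the coordinates of (\ref{eq:plate}), right multiplication by $y'\in\mathrm{supp}\,q_{\xi y}$ is a displacement of size $O(\ell^{-\gamma/4})$. Expand $\Phi(yy')$ in $y'$ by Taylor's formula. The reproducing property gives $\int\Phi(yy')\,q_{\xi y}(dy')=\Phi(y)+O(L^{-Q}\ell^{-\gamma r/4})$. By (\ref{eq:size}), for either choice of $q$,
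\begin{equation}\label{eq:taylor}
|(D-D*q)_\xi(\Phi)|\le C\|D\|_0\,\ell^{-\gamma r/4}\qquad\text{for plates of scale at least }\ell^2 .
\end{equation}

\paragraph{The iteration.} Put $M=Q+1$ and $b=8(2C_0+M+1)/\gamma$, and choose an integer $r\ge64M^2b/\gamma^2$. Starting from a large $L_1$, define
$$
L_{j+1}=L_j^b,\qquad\ell_j=L_j^{\gamma/(8M)},\qquad\text{so that}\quad\ell_j^{-\gamma r/4}\le L_{j+1}^{-2M}.
$$
Let $D^0=\vol$ and, for $j\ge1$,
$$
R^j=\mathcal S_{L_j}D^{j-1},\qquad D^j=D^{j-1}-\mathcal Q_{\ell_j}R^j .
$$
If $L_1$ is large enough, the following hold, with $C$ independent of $j$.
\begin{itemize}
\item[(i)] $\|D^j\|_1\le L_j^{2C_0+1}\le L_{j+1}^{\gamma/8}$.
\item[(ii)] $\|R^1\|_0\le C$, and $\|R^j\|_0\le L_j^{-\gamma/4}$ for $j\ge2$.
\item[(iii)] $|D^j_\xi(\Phi)|\le CL_{j+1}^{-2M}$ for plates of scale at least $L_j^2$.
\end{itemize}
The proof is by induction. Item (i) follows from $\|D^j\|_1\le CL_j^{2C_0}\|D^{j-1}\|_1$, and the bound on $R^1$ is in (\ref{eq:operators}). For $j\ge2$, let the scale tend to infinity in (iii) for $D^{j-1}$. By (\ref{eq:equi}), $|\overline{D^{j-1}}|\le CL_j^{-2M}$. Then (\ref{eq:operators}) gives $\|R^j\|_0\le CL_j^{-2M}+CL_j^{-3\gamma/8}$, which implies (ii). In particular, $\|D^j\|_0\le\|D^1\|_0+1\le C$. Finally, (iii) follows by applying (\ref{eq:taylor}) to both terms of
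$$
D^j=\big(D^{j-1}-\mathcal S_{L_j}D^{j-1}\big)+\big(R^j-\mathcal Q_{\ell_j}R^j\big).
$$

\paragraph{The limit.} By (ii), the coefficients of $D^j$ converge uniformly. At the identity coset, the limit $D^\infty$ equals $\vol-\omega$, where $\omega$ is carried by $\Lambda$ and has bounded weights.

Let $\Phi$ be a plate of scale $L$. For $L\le L_1^2$, the required estimate follows from (\ref{eq:size}). Otherwise, choose $j\ge2$ with $L_{j-1}^2\le L\le L_j^2$, and write
$$
D^\infty=D^{j-1}+(D^\infty-D^j)-\mathcal Q_{\ell_j}R^j .
$$
By (iii), the first term contributes $O(L_j^{-2M})$ when tested against $\Phi$. By (ii) and (\ref{eq:size}), the second contributes $O(L_{j+1}^{-\gamma/4})=O(L_j^{-2M})$. Both are $O(L^{-M})$.

If $L\le\ell_j^2$, then (ii) and (\ref{eq:size}) bound the third term by $CL_j^{-\gamma/4}=C\ell_j^{-2M}\le CL^{-M}$. If $L>\ell_j^2$, then (\ref{eq:taylor}) allows $\mathcal Q_{\ell_j}R^j$ to be replaced by $R^j$, and
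$$
R^j_\xi(\Phi)=D^{j-1}_\xi(\Phi'),\qquad\Phi'(n,t)=\iint\Phi\big(n\,(e^t\cdot n'),\,t+t'\big)\,\phi(n',t')\,e^{-Qt'}dn'\,dt'
$$
where $\phi$ is the kernel of $\mathcal S_{L_j}$. The function $\Phi'$ is a bounded multiple of a plate of scale $\max(L,L_j)$. For $L\ge L_j$, this is seen by differentiating under the integral. For $L<L_j$, first take $n\,(e^t\cdot n')$ as the variable of integration, so that derivatives in $n$ fall on $\phi$. In neither case is $\phi$ differentiated in $t'$. So (iii) applies to $\Phi'$, and the third term is again $O(L^{-M})$. This proves the lemma.

\section{Examples and applications}\label{sec:examples}

\subsection{Integrable kernels}

The heat kernel, and all the other integrable kernels on $X$, have $\theta=1$. They are universal by~\cite{said}. By the second step in the proof of Theorem~\ref{th:rankone}, each of them has a radius $R$ such that no $R$-separated set is generating. The examples below behave in the opposite way.

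\subsection{Band-limited kernels}

Let $m=\psi\sigma$, where $\psi$ is not almost everywhere zero, but vanishes on a set of positive measure. Since $|f|\le C\,\Xi_{1/2}$, one has $\theta\ge1/2$. In Proposition~\ref{prop:spectral}(b), the analytic function $\Psi=\hat\nu\psi$ would have to vanish identically, and then so would $\hat\nu$. Hence $\theta=1/2$, and Theorems~\ref{th:sparse} and~\ref{th:lattice} both apply.

For instance, let $X$ be the space of real positive-definite $n\times n$ matrices of unit determinant, and let $\psi$ be the indicator function of a ball about the origin, of any radius. The integer matrices $gg^{\mathsf T}$, $g\in SL(n,\mathbb Z)$, form a generating set. Two probability distributions on $X$ are therefore equal as soon as their mean embeddings agree at these matrices. The same is true with $g$ restricted to any subgroup of finite index.

\subsection{Mat\'ern kernels}

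Consider the Mat\'ern kernels~\cite{azangulov}, written in the form
$$
m(d\lambda)=\big(a^2+(\lambda,\lambda)\big)^{-b}\,\sigma(d\lambda),\qquad a>0,\quad b>\tfrac12\dim X .
$$
Equivalently, $f$ is a constant multiple of $\int_0^\infty t^{b-1}e^{(|\rho|^2-a^2)t}p_t\,dt$. The kernel is integrable for $a>|\rho|$. Smaller values of $a$ correspond to longer length-scales, with the Laplacian $\Delta$ shifted to the bottom of its spectrum.

If $b$ is an integer, then $\nu=(a^2-|\rho|^2-\Delta)^bp_1$ has $\K\nu=p_1$, and $\theta=1$. If $b$ is not an integer,
\begin{equation}\label{eq:matern}
\theta(\K)=\min\Big\{1,\ \frac12+\frac a{2|\rho|}\Big\}.
\end{equation}
Indeed, when $(2s-1)|\rho|<a$, the density is itself bounded and holomorphic on the tube of Proposition~\ref{prop:spectral}(b). When $(2s-1)|\rho|>a$, the tube contains the point $\ii a\rho/|\rho|$. Near this point, $a^2+(\lambda,\lambda)$ is a coordinate which vanishes, so its $b$-th power cannot be the meromorphic function $\hat\nu/\Psi$.

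There is thus a transition at $a=|\rho|$, for non-integer $b$. Above it, sufficiently separated centres never give universality. Below it, centres with gaps tending to infinity do. For small $a$, so does any given irreducible lattice orbit, by Theorem~\ref{th:lattice}.

In rank one, every cocompact lattice orbit is generating throughout the range $a<|\rho|$. Although the kernel is not smooth, the proof of Theorem~\ref{th:rankone} applies once the integral over $t$ is split at $t=1$. The part $t\ge1$ is smooth with spectrum in $\mathfrak a^*$. The part $t\le1$ is $O(V^{-2})$, so it satisfies (\ref{eq:bounded}) because the weights are bounded.

\subsection{Closed-form kernels on hyperbolic space}

Let $X$ be the hyperbolic space of dimension $3$ and curvature $-1$. Here $V=e^{2d}$, $\varphi_\lambda=\sin(\lambda d)/(\lambda\sinh d)$, the measure $\sigma$ is proportional to $\lambda^2d\lambda$, and $\PP_s=\mathbb R\cup\ii[2s-1,1-2s]$. Consider first
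$$
\K=\frac d{(1+d^2)\sinh d}=\int_0^\infty\varphi_\lambda\,\lambda e^{-\lambda}\,d\lambda .
$$
Its density with respect to $\sigma$ is proportional to $e^{-|\lambda|}/|\lambda|$, which is not meromorphic at $0$. Hence $\theta=1/2$. This kernel is universal with centres on any lattice orbit. It is also universal with $O(e^{(1+\eps)R})$ centres in each ball of radius $R$, although the volume of such a ball is of order $e^{2R}$. Among sparse sets, the exponent $1$ cannot be lowered.

Consider next, for $0<a\le1$,
$$
\K=\frac{\cosh(ad)-1}{d\,\sinh d}=\int_0^a\varphi_{\ii t}\;t\,dt .
$$
A non-zero transform $\hat\nu$ cannot vanish on a segment, so Proposition~\ref{prop:spectral} gives $\theta=(1-a)/2$. Together with the previous examples, this shows that $\theta$ takes every value in $[0,1]$. At $a=1$, the kernel is $\tanh(d/2)/d$. It has $\theta=0$, and so admits generating sets of arbitrarily small exponential growth rate.

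\end{document}
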